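# Provable concept learning in polynomial time from an accurate classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability theorems for concept learning usually describe the global optimum of a nonconvex objective and leave open how to find it. We reduce the problem to ordinary classification. Suppose the Bayes logits are additive in $k$ unknown concepts, which may be dependent, non-Gaussian and nonlinearly encoded. Under quantitative assumptions of smoothness, nondegeneracy, class overlap and thickness of the data, we convert any sufficiently accurate black-box classifier into the concepts, their number, and a nearly Bayes-optimal additive predictor. The time is polynomial in the dimension, the condition numbers and the inverse accuracy. The method needs $k+3$ label values, or $k+2$ under an alternative condition available for $k\ge5$. Additivity alone cannot identify concepts with fewer. For well-conditioned Gaussian concept models with known class parameters and small pixel noise $\sigma$, we also determine how accurate the classifier must be. Excess Brier risk $\sigma^2/\mathrm{poly}$ suffices. If one-way functions exist, $\sigma^2\cdot\mathrm{poly}$ does not suffice in the worst case, even with $(2-\delta)k$ labels.

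## 1 Introduction

A radiology department owns a network that outputs accurate probabilities for a list of diagnoses. Its doctors would like to know which properties of an image these probabilities depend on, and to replace the network by a sum of one term per property. Nobody has annotated the properties or knows how many there are.

Taeb et al. (2022) formalized this task as the recovery of latent concepts from images and labels. They asked for a method that finds the concepts, determines their number, predicts optimally through a simple classifier, and needs few labels. Their analysis, like most in this area, concerns the exact maximizer of a nonconvex objective given infinite data. It leaves open whether finding concepts is computationally harder than predicting labels.

We show that, under explicit conditions, it is not. Our contributions are the following.

1. We give a polynomial-time reduction from concept learning to classification (Theorem 1). It applies to smooth, well-conditioned models with additive logits, overlapping classes and thick data. It assumes no independence and no parametric form, and it needs $k+3$ or $k+2$ label values for $k$ concepts.
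2. We verify its hypotheses in the Gaussian model of Taeb et al., for smooth bi-Lipschitz decoders, small pixel noise and at least $k+3$ overlapping classes with randomly perturbed parameters (Theorem 2).
3. Under standard cryptographic assumptions, we show that the classifier's accuracy must scale with the pixel noise (Theorem 3). For known class parameters the exponent is sharp.

### 1.1 Related work

| | Label values | Concepts | Computation |
|---|---|---|---|
| Hyvärinen et al. (2019) | $2k+1$ | nonparametric, conditionally independent | global optimum of an additive network |
| Khemakhem et al. (2020) | $sk+1$ | conditionally independent, $s$ sufficient statistics each | global optimum of a VAE |
| Theorem 1 | $k+3$ or $k+2$ | nonparametric, possibly dependent | any sufficiently accurate classifier, then polynomial time |

*Table 1: Guarantees for nonlinear decoders. Each row has its own regularity conditions.*

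**Identifiability.** The classical nonparametric argument needs the first and second derivatives of all concept effects, $2k$ vectors in total, to be linearly independent (Hyvärinen et al., 2019; see also Lachapelle et al., 2023; Yi et al., 2026). Our first condition involves only $k+2$ of them at a time. Rajendran et al. (2024) use $k+2$ environments for linear concepts under Gaussian selection.

Taeb et al. state that two labels suffice. Their proof takes continuous injections that preserve Gaussianity to be linear, which fails in general. Let $\varphi_0,\varphi_1$ be the densities of $N(0,I_2)$ and $N(0,\mathrm{diag}(2,3))$, let $\ell=\log(\varphi_1/\varphi_0)$, and let $\chi$ be a bump function. The compactly supported field $\chi(\ell)\nabla^\perp\ell/\varphi_0$ generates nonlinear diffeomorphisms that preserve both laws.

**Algorithms.** The closest reduction is time-contrastive learning (Hyvärinen and Morioka, 2016), which applies linear ICA to the features of a classifier. It requires an exponential family. Finite-sample analyses include Lyu and Fu (2022), Jiang (2026) and, for linear decoders, Lee et al. (2026). We know of no earlier polynomial-time reduction for nonparametric concepts.

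**Tools.** Duffy et al. (2026) count concepts by the rank of a density-ratio Jacobian, as we do. Hessians are used for unmixing by Lin (1997) and for identifying shallow networks by Fornasier et al. (2021). Our eigenvalue step is Jennrich's algorithm (Leurgans et al., 1993). Sums of curves are the translation manifolds of Lie and Wirtinger, whose study through tangent directions and residues is classical (Little, 1983). Theorem 3(b) uses the lossy-matrix argument of Goldwasser et al. (2010).

## 2 Modeling additive concepts

Let $X\in\mathbb R^d$ be an image, $Y\in\{0,\dots,m\}$ its label, and $Z\in\mathbb R^k$ its concepts, with $k\ge2$. Write $\eta_y(x)=P(Y=y\mid X=x)$ and let $L=(\log(\eta_y/\eta_0))_{y=1}^m$ be the Bayes logits. The error of a classifier $\hat\eta$ is its excess Brier risk
$$\mathrm{err}(\hat\eta)=\mathbb E|\hat\eta(X)-\eta(X)|^2,$$
which is at most twice its excess log loss. The ideal model is
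$$Z=g(X),\qquad L=\ell\circ g,\qquad \ell(z)=\sum_{i=1}^k\ell_i(z_i),\tag{1}$$
with an unknown encoder $g$ and unknown curves $\ell_i:\mathbb R\to\mathbb R^m$.

By Bayes' rule, (1) holds if the concepts are independent given $Y$ with positive densities, style variables are independent of $Y$ given $Z$, and $X$ is a one-to-one function of concepts and style. It also holds if $Y$ follows an additive logistic model on arbitrarily dependent concepts. When $m\le k$, additivity is no constraint: the coordinates of $L$ in any basis serve as concepts. So additivity can identify $k$ concepts only with at least $k+2$ label values.

Fix an exponent $c\ge1$ and a condition number $\kappa\ge d+m$. A random variable $W\ge0$ is *tame* if $P(W>(\kappa/t)^c)\le t$ for all $t\in(0,1)$. We write $s_{\min}[\cdots]$ for the least singular value of the matrix with the listed columns, taken to be zero if they are dependent. The order $p$ below is 2 or 5.

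**Assumption 1 (approximate additivity).** Outside an event of probability $\omega$:

- $|g(X)-Z|\le\omega$, and the derivatives of $L-\ell\circ g$ of orders $0,\dots,p$ have norm at most $\omega$ at $X$;
- the derivatives of $g$ of orders $1,\dots,p$ have norm at most $\kappa$ at $X$, and $s_{\min}[\nabla g_1,\dots,\nabla g_k]\ge1/\kappa$ there;
- $\|D^{p+1}L\|\le\kappa$ on the ball of radius $1/\kappa$ about $X$.

**Assumption 2 (heterogeneity).** Evaluate each $\ell_i$ and its derivatives at $Z_i$, and put $V=[\ell_1',\dots,\ell_k']$. One of the following holds.

- **(A)** $m\ge k+2$, $p=2$, and $1/s_{\min}[V,\ell_i'',\ell_j'']$ is tame for all $i\ne j$.
- **(B)** $m=k+1$, $p=5$, and the reciprocals of
$$s_{\min}[V],\qquad|\nu\cdot\ell_i''|,\qquad s_{\min}\big[(\ell_i'\ell_i'^\top)^{(j)}:1\le i\le k,\ 0\le j\le3\big]$$
are tame. Here $\nu$ is a unit normal to the range of $V$.

The quantities in (A) are nonzero for generic derivatives. So are those in (B) when $k\ge5$ (Sec. A.2).

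Let $\Gamma_i(t)$ be the orthogonal projector onto the line spanned by $\ell_i'(t)$, and let $F_i$ be the distribution function of $Z_i$.

**Assumption 3 (regularity).**

- **(a) Distinct directions.** For every $R\ge1$, with $K=\kappa R^c$, the derivatives of $\ell_i$ of orders $0,\dots,p+1$ are bounded by $K$ on $[-R,R]$. For $i\ne j$ and $s,t\in[-R,R]$ in the supports of the corresponding concepts, the tangent vectors are nonzero and
$$|s-t|/K\le\|\Gamma_i(s)-\Gamma_i(t)\|\le K|s-t|,\qquad\|\Gamma_i(s)-\Gamma_j(t)\|\ge1/K.$$
- **(b) No gaps.** $Z_i$ has a density $F_i'\le\kappa$. It satisfies $\kappa F_i'\ge1-F_i$ on $[0,\infty)$ and $\kappa F_i'\ge F_i$ on $(-\infty,0]$.
- **(c) Overlap.** $1/\min_y\eta_y(X)$ is tame.
- **(d) Thickness.** For some $\sigma\in(0,1]$ and all $v\in\mathbb R^d$, the laws of $X$ and $X+v$ are within $|v|/\sigma$ in total variation.

Independent $N(0,\sigma^2I)$ pixel noise gives (d).

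## 3 Concepts from the derivatives of a classifier

### 3.1 Linear probes and their limits

For Gaussian concepts, the logits are affine in the $2k$ statistics $z_i,z_i^2$. With $2k+1$ labels in general position, each concept is therefore an affine function of the logits. With fewer labels one faces a system of quadratic equations. For nonparametric concepts the situation is worse, since a single curve $\ell_i$ may span all of $\mathbb R^m$.

### 3.2 Using the curvature of the logits

Under (1), the Jacobian $DL=V\,Dg$ has rank $k$ and the same range as $V$. If $\nu$ is orthogonal to this range, the chain rule gives
$$\nabla^2(\nu\cdot L)=\sum_i(\nu\cdot\ell_i'')\,\nabla g_i\nabla g_i^\top.\tag{2}$$
The second derivatives of the encoder have disappeared, because they are multiplied by $\nu\cdot\ell_i'=0$. Two normal vectors give two such Hessians, and diagonalizing them together reveals the directions of the columns of $V$.

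The direction $\Gamma_i(Z_i)$ depends on the image only through the single number $Z_i$. Across images, these directions trace out $k$ disjoint curves. The curve identifies the concept, and the position along it gives the concept's value. Thus we never need two images that are close to each other, which would take exponentially many samples. The algorithm has four steps.

1. **Differentiate.** Estimate derivatives of $L$ at an image by evaluating the classifier at small perturbations of it.
2. **Decompose.** Extract the unordered list of directions. In case (B) there is only one normal, and a residue identity replaces (2).
3. **Sort.** Link nearby directions from a training sample into chains. Report the position of each direction of a new image along its chain.
4. **Predict.** Fit an additive logistic regression on these positions.

### 3.3 Theoretical guarantees

Model (1) is unchanged by monotone reparametrization of a concept, so we estimate the quantiles $F_i(Z_i)$.

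**Theorem 1 (An accurate classifier yields the concepts).** There are a constant $C=C(c)$ and a randomized algorithm with the following property. Let $\epsilon\in(0,1/2)$, let Assumptions 1–3 hold with $\omega\le(\epsilon/\kappa)^C$, and let $\hat\eta$ be any classifier with
$$\mathrm{err}(\hat\eta)\le\sigma^{2p}(\epsilon/\kappa)^C.$$
Given $\epsilon,\kappa,\sigma,p$, the algorithm uses at most $(\kappa/\epsilon)^C$ samples of $(X,Y)$, evaluations of $\hat\eta$ and arithmetic operations. With probability at least $1-\epsilon$ it returns:

1. the number $k$;
2. randomized maps $\hat U_1,\dots,\hat U_k$, computable at the same cost, such that after reordering them and replacing some $\hat U_i$ by $1-\hat U_i$,
$$\mathbb E|\hat U_i(X)-F_i(Z_i)|\le\epsilon\quad\text{for all }i;$$
3. a classifier with additive logits $\sum_i\hat\ell_i(\hat U_i(x))$ and excess log loss at most $\epsilon$.

The classifier $\hat\eta$ need not be smooth or have any particular architecture.

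We now specialize to the model of Taeb et al. Let $Y$ be uniform. In class 0 let $Z\sim N(0,I_k)$, and in class $y\ge1$ let $Z$ have density proportional to
$$\exp\Big(-\tfrac12|z|^2+\sum_i\big(\tfrac12A_{yi}z_i^2+B_{yi}z_i\big)\Big).$$
Let $X=f(Z,S)+\sigma N$, where the style $S$ and noise $N$ are independent standard Gaussian vectors, independent of $(Y,Z)$. If $a_i,b_i$ are the columns of $A,B$, then $\ell_i'(t)=a_it+b_i$. Call this model *$\kappa$-regular* if:

- $d+m\le\kappa$, and all rows of $A$ and $B$ have Euclidean norm at most $1/2$;
- $|f(u)-f(u')|\ge|u-u'|/\kappa$, and the derivatives of $f$ of orders $1,\dots,6$ are bounded by $\kappa$;
- for all $i\ne j$,
$$s_{\min}[a_i,b_i,a_j,b_j]\ge1/\kappa,\qquad\mathbb E_{Z\sim N(0,I)}\,s_{\min}[V,a_i,a_j]^{-1/2}\le\kappa.\tag{3}$$

**Theorem 2 (Gaussian concepts).** There is an absolute constant $C$ such that the following hold for $m\ge k+2$ and $\epsilon\in(0,1/2)$.

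1. In a $\kappa$-regular model with $0<\sigma\le(\epsilon/\kappa)^C$, the conclusions of Theorem 1 hold whenever $\mathrm{err}(\hat\eta)\le\sigma^4(\epsilon/\kappa)^C$.
2. If in addition $A,B$ are known, then $\mathrm{err}(\hat\eta)\le\sigma^2(\epsilon/\kappa)^C$ suffices to estimate $Z$ within $\epsilon$, with probability $1-\epsilon$, in polynomial time.
3. If the entries of $A,B$ are independent with densities at most $\kappa_0$, then (3) holds with probability $1-\delta$ for some $\kappa=\mathrm{poly}(m,\kappa_0,1/\delta)$.

## 4 How accurate the classifier must be

The required accuracy becomes more demanding as the noise shrinks. This is unavoidable until the number of labels approaches $2k$.

We take cryptographic assumptions to hold against polynomial-size circuits. One-way functions imply pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999). We use the learning with errors (LWE) assumption (Regev, 2009) in its matrix form. For polynomially bounded $r,k$ and primes $q\ge n^2$, it says that $G_1G_2+\Delta\bmod q$ is computationally indistinguishable from a uniform matrix. Here $G_1\in\mathbb Z_q^{r\times n}$ and $G_2\in\mathbb Z_q^{n\times k}$ are uniform, $q$ is polynomial in $n$, and $\Delta$ has independent rounded $N(0,4n)$ entries.

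**Theorem 3 (Error of order $\sigma^2$ is not enough).** There is an absolute constant $c_0$ with the following property. Fix $\delta>0$ and any sufficiently large constant $C$. Let $\sigma=k^{-C}$ and $k+2\le m\le2k$. There is a random Gaussian model, $k^{c_0}$-regular with probability $1-o(1)$, with a polynomial-time decoder and an explicit classifier satisfying $\mathrm{err}(\hat\eta)\le m\sigma^2$, such that:

**(a)** Suppose one-way functions exist. Give a polynomial-time algorithm $A,B,\hat\eta$ and polynomially many samples of $(X,Y,Z)$. On a fresh image, the probability that it guesses more than $(2k-m)/2+\delta k$ of the signs of $Z_1,\dots,Z_{2k-m}$ correctly is $o(1)$. With unlimited time, $A,B$ and polynomially many samples of $(X,Y)$ suffice to recover the concepts to any fixed accuracy.

**(b)** Suppose LWE holds and $m\ge k+\lceil\delta^2k/(8\log k)\rceil$. Then the model can be chosen so that (a) holds and, moreover, the single vector $\hat\eta(X)$ determines $Z$ within $o(1)$, with probability $1-o(1)$.

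Since $c_0$ does not depend on $C$, the exponent 2 in Theorem 2(2) cannot be lowered. Part (b) shows that concepts can be fully present in a classifier's output and still be beyond every efficient probe.

## 5 Future outlook

Theorem 1 is a reduction: it does not train the classifier, and its polynomial exponents are large. Three questions remain open. We do not know whether the power $\sigma^4$ is necessary when the curves are unknown. For condition (B) we prove generic nonvanishing, but no polynomial condition number for random curves. Finally, Theorem 3 uses specially designed class parameters, and typical parameters may be easier.

# Supplementary material

## A Proofs

Throughout, "poly" denotes a polynomial whose degree and coefficients depend only on $c$. Assumption 3(b) implies
$$P(|Z_i|>R)\le e^{-R/\kappa},\qquad\kappa F_i'\ge\min(F_i,1-F_i).\tag{4}$$

### A.1 Derivatives from values

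**Lemma 1.** Let $t,\zeta\in(0,1)$, $\omega\le t$, and $\mathrm{err}(\hat\eta)\le\sigma^{2p}/\mathrm{poly}(\kappa/(t\zeta))$. From at most $(d+1)^p$ evaluations of $\hat\eta$ one can estimate the derivatives of $L$ at $X$ of orders at most $p$ within $\zeta$, with probability $1-O(t)$.

*Proof.* Let $\hat L$ be the logits of $\hat\eta$ and put $t'=t/(d+1)^p$. By Markov's inequality and overlap, outside a set of $x$ of probability $2t'$,
$$|\hat\eta(x)-\eta(x)|\le\sqrt{\mathrm{err}(\hat\eta)/t'},\qquad\min_y\eta_y(x)\ge(t'/\kappa)^c.$$
For such $x$ we have $|\hat L(x)-L(x)|\le e:=\mathrm{poly}(\kappa/t)\sqrt{\mathrm{err}(\hat\eta)}$.

Evaluate $\hat L$ at the points $X+h\alpha$ with $\alpha\in\mathbb N^d$ and $\sum_j\alpha_j\le p$. If $ph\le\sigma t'$, thickness shows that all these points avoid the exceptional set with probability at least $1-3t$. Interpolate the values by Newton's formula, which reproduces polynomials of degree $p$. If also $ph\le1/\kappa$, Taylor's theorem bounds the error in the derivatives of the interpolant by $\mathrm{poly}(\kappa)(h+e/h^p)$, outside the event of Assumption 1. Take $h=\sigma t\zeta/\mathrm{poly}(\kappa)$. ∎

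### A.2 Directions from derivatives

**Lemma 2.** Let $t,\rho\in(0,1)$ and $\zeta+\omega\le\rho/\mathrm{poly}(\kappa/t)$. From the estimates of Lemma 1, a polynomial-time procedure returns, with probability $1-O(t)$, the number $k$ and an unordered list of matrices within $\rho$ of $\Gamma_1(Z_1),\dots,\Gamma_k(Z_k)$.

*Proof.* Here poly means $\mathrm{poly}(\kappa/t)$. With probability $1-O(t)$, the bounds of Assumption 1 hold, and $|Z|$ and all the tame quantities are at most poly. The estimates are then within $\mathrm{poly}\cdot(\zeta+\omega)$ of the derivatives at $X$ of the exactly additive function
$$L^\circ(x)=\ell\big(Z+g(x)-g(X)\big).$$

The Jacobian $V\,Dg$ of $L^\circ$ has rank $k$, and its $k$-th singular value is at least $1/\mathrm{poly}$. Thresholding the singular values of its estimate gives $k$. It also gives the projector $P$ onto $(\mathrm{range}\,V)^\perp$, up to error $\mathrm{poly}\cdot(\zeta+\omega)$.

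Let $Q$ contain the top $k$ right singular vectors of the estimate, and restrict all functions to the slice $u\mapsto X+Qu$. On the slice, $L^\circ$ has Jacobian $VW$ with $W=Dg\,Q$. Weyl's inequality gives $\|W\|,\|W^{-1}\|\le\mathrm{poly}$.

Write $v_i=\ell_i'(Z_i)$ and draw independent $\xi_0,\xi_1\sim N(0,I_m)$. We first describe the computation on exact inputs.

*Case (A).* Put $n_i=P\ell_i''(Z_i)$. Assumption 2 gives $s_{\min}[n_i,n_j]\ge1/\mathrm{poly}$. By (2), the Hessian of $\xi_a^\top PL^\circ$ on the slice is $H_a=W^\top\mathrm{diag}(\xi_a\cdot n_i)W$. Hence
$$H_0^{-1}H_1=W^{-1}\mathrm{diag}(\lambda_i)W,\qquad\lambda_i=\frac{\xi_1\cdot n_i}{\xi_0\cdot n_i}.$$
With probability $1-O(t)$, all $|\xi_0\cdot n_i|$ lie between $1/\mathrm{poly}$ and poly. Given $\xi_0$, the difference $\lambda_i-\lambda_j$ is Gaussian with standard deviation
$$\Big|\frac{n_i}{\xi_0\cdot n_i}-\frac{n_j}{\xi_0\cdot n_j}\Big|\ge\frac1{\mathrm{poly}}.$$
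So with probability $1-O(t)$ all eigenvalue gaps are at least $1/\mathrm{poly}$. If $\Pi_i$ is the spectral projector of $\lambda_i$, then $VW\Pi_i=v_ie_i^\top W$. Its range determines $\Gamma_i(Z_i)$.

*Case (B).* Only derivatives up to order five are used, so we may replace $g$ and the $\ell_i$ by their Taylor polynomials of degree five. On the slice, $\nu\cdot L^\circ$ has a critical point at $0$ with well-conditioned Hessian $W^\top\mathrm{diag}(\nu\cdot\ell_i'')W$. For small $\alpha\in\mathbb R^m$, let $\Phi(\alpha)$ be the value of $(\nu+\alpha)\cdot L^\circ$ at its nearby critical point. Implicit differentiation expresses $D^5\Phi(0)$ as a polynomial of bounded degree in the derivatives of $L^\circ$ up to order five and the inverse Hessian. We can therefore compute it.

Critical values do not depend on coordinates. Using the concepts as coordinates gives $\Phi=\sum_i\phi_i$, where $\phi_i(\alpha)$ is the critical value of $(\nu+\alpha)\cdot\ell_i$ near $Z_i$. Put $G=\alpha\cdot\ell_i$ and $G_0=\nu\cdot\ell_i$, and let $z_s$ be the critical point of $G_0+sG$. The argument principle on a small circle about $Z_i$, followed by integration by parts, gives
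$$\frac{d}{ds}\phi_i(s\alpha)=G(z_s)=G(Z_i)-\frac1{2\pi\mathrm i}\oint G'\log\Big(1+s\frac{G'}{G_0'}\Big)dz.$$
Comparing coefficients of $s^4$ yields
$$D^5\Phi(0)=6\sum_i\operatorname*{Res}_{z=Z_i}\frac{\ell_i'(z)^{\otimes5}}{(\nu\cdot\ell_i'(z))^4}.\tag{5}$$

Contract one index of (5) with a vector $\xi$, and regard the result as a symmetric operator $H(\xi)$ on symmetric $m\times m$ matrices. Let $\mathcal E$ send such a matrix $T$ to the cubic Taylor polynomials of $\ell_i'^\top T\ell_i'$ at $Z_i$, for $i=1,\dots,k$. By Assumption 2, $\mathcal E$ maps onto $\mathbb R^{4k}$ and its pseudoinverse has norm at most poly.

The poles in (5) have order at most four, so $H(\xi)=\mathcal E^\top\mathcal B(\xi)\mathcal E$, where $\mathcal B(\xi)$ is block diagonal. Its $i$-th block is the following form on cubic polynomials:
$$(r_1,r_2)\mapsto6\operatorname*{Res}_{z=Z_i}\frac{r_1r_2\,(\xi\cdot\ell_i')}{(\nu\cdot\ell_i')^4}.$$
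This $4\times4$ block is anti-triangular, with anti-diagonal entries $6(\xi\cdot v_i)/(\nu\cdot\ell_i'')^4$. Thus $\|\mathcal B(\xi_0)^{-1}\|\le\mathrm{poly}$ with probability $1-O(t)$, and
$$\mathcal M(\xi):=H(\xi_0)^+H(\xi)=\mathcal E^+\mathcal B(\xi_0)^{-1}\mathcal B(\xi)\,\mathcal E.$$

The $i$-th block of $\mathcal B(\xi_0)^{-1}\mathcal B(\xi)$ is multiplication by $(\xi\cdot\ell_i')/(\xi_0\cdot\ell_i')$ modulo $(z-Z_i)^4$. It is triangular, with constant diagonal $(\xi\cdot v_i)/(\xi_0\cdot v_i)$. As in case (A), for $\xi=\xi_1$ these $k$ numbers are $1/\mathrm{poly}$ apart from each other and from zero, with probability $1-O(t)$. If $\Pi_i$ are the corresponding spectral projectors of $\mathcal M(\xi_1)$, then
$$\mathrm{tr}\big(\Pi_i\mathcal M(\xi)\big)=4\,\frac{\xi\cdot v_i}{\xi_0\cdot v_i}\quad\text{for all }\xi.$$
Letting $\xi$ range over a basis gives the direction of $v_i$.

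*Stability.* Both computations have a bounded number of stages. Each stage is a polynomial map of bounded degree, a normalization, an inverse or rank-truncated pseudoinverse of a well-conditioned matrix, or a spectral projector. The projectors are integrals of the resolvent over circles of radius $1/\mathrm{poly}$. On these circles the resolvent has norm at most poly, because the triangular blocks have size at most four. Every stage is therefore poly-Lipschitz within distance $1/\mathrm{poly}$ of its exact input, and the final error is $\mathrm{poly}\cdot(\zeta+\omega)\le\rho$. ∎

*Genericity of (B).* Each quantity in (B) vanishes on an algebraic set of derivatives, which is clearly proper for the first two. For the third, take the $\ell_i'$ to be arcs of the curve $(z^{3},z^{9},\dots,z^{3^m})$. Quadratic forms restrict injectively to this curve, giving a space of polynomials of dimension $(k+1)(k+2)/2$. This is at least $4k$ for $k\ge5$. The Wronskian of four independent polynomials is not identically zero. So requiring a zero of order four at a generic point lowers the dimension by exactly four. Doing this at $k$ points shows that $\mathcal E$ is onto.

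### A.3 Proof of Theorem 1

Let $\theta=(\epsilon/\kappa)^{C_1}$ and $R=(\kappa/\theta)^{C_2}$ for large constants $C_1,C_2$. Put
$$K=\kappa R^c,\qquad\rho=\frac{\theta}{9\kappa K^3},\qquad\theta'=\frac{\theta\rho}{3\kappa K},\qquad n=\lceil\theta'^{-3}\rceil.$$
Apply Lemmas 1 and 2, with $t=\theta/n$, to $n$ training images. Call the resulting matrices *landmarks*. By (4) and the Dvoretzky–Kiefer–Wolfowitz inequality, the following hold with probability $1-O(\theta)$:

- every call returns the correct $k$ and has accuracy $\rho$;
- all training concepts lie in $[-R,R]$;
- each empirical distribution function is uniformly within $\theta'$ of $F_i$.

Condition on this event. Each landmark has a concept $i$, a value $z$ and a quantile $F_i(z)$, all unknown to the algorithm.

*The graph.* Join two landmarks if their distance is at most $3\rho$. By Assumption 3(a), landmarks of one concept with values within $\rho/K$ are adjacent. Conversely, adjacent landmarks have the same concept and values within $5K\rho$, hence quantiles within $\theta$.

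Call a landmark *central* if its quantile lies in $[\theta,1-\theta]$. By (4), an interval of length $\rho/K$ in this range has mass at least $3\theta'$, so it contains a training value. Consecutive central landmarks of a concept are therefore adjacent. It follows that there are exactly $k$ components of size greater than $n/2$, one for each concept.

*Cutting.* To *cut at* a matrix $\gamma$ means to delete all landmarks within $7K^2\rho$ of it. Suppose $\gamma$ is within $\rho$ of $\Gamma_i(z)$, where $z\in[-R,R]$ lies in the support of $Z_i$. The cut deletes every landmark of concept $i$ with value within $5K\rho$ of $z$, so no remaining edge crosses $z$. It deletes only landmarks of concept $i$ with value within $9K^3\rho$ of $z$, hence with quantile within $\theta$ of $F_i(z)$.

In each large component, choose as *anchor* a landmark whose cut leaves the largest connected piece of that component. Cutting at the smallest central landmark leaves a piece of size $(1-O(\theta))n$. Cutting at quantile $u$ leaves pieces of size at most $(\max(u,1-u)+\theta)n$. So the anchor's quantile is within $c_1\theta$ of $0$ or $1$, for an absolute constant $c_1\ge1$. By symmetry suppose it is near $0$. The other case produces $1-F_i(Z_i)$ below.

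*The encoder.* Given a new image, compute its list of directions and cut at all of them. Let $\hat U_i$ be the number of landmarks still connected to the $i$-th anchor, divided by $n$. Set $\hat U_i=0$ if the anchor is deleted or the computation fails.

With probability $1-O(\theta)$, the list is accurate, all $|Z_j|\le R$, and $u=F_i(Z_i)$ lies in $[(c_1+3)\theta,1-\theta]$. Then the anchor remains connected to the central landmarks with quantile below $u-\theta$. Indeed, if the anchor is not central, a path from it to a central landmark stays at quantiles at most $2\theta$ until it first meets one, and so survives the cut. The anchor is not connected to any landmark with quantile above $u$. Therefore
$$|\hat U_i-F_i(Z_i)|=O(\theta)\quad\text{with probability }1-O(\theta).\tag{6}$$
Since $\hat U_i\in[0,1]$, this proves parts 1 and 2.

*The predictor.* Let $\tilde\ell_i(u)=\ell_i(F_i^{-1}(\bar u))$, where $\bar u$ is $u$ clipped to $[\sqrt\theta,1-\sqrt\theta]$. By (4), $\tilde\ell_i$ is bounded by $K_0=\kappa(\kappa\log(1/\theta))^c$ and is $(\kappa K_0/\sqrt\theta)$-Lipschitz. Consider additive logits whose terms are bounded by $K_0$ and constant on bins of $\hat U_i$ of length $\theta$.

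One member of this class uses the values of $\tilde\ell_i$ at the bin centres. By (6) and Assumption 1, it is within $O(k\kappa K_0\sqrt\theta)$ of $L(X)$ outside an event of probability $O(k\sqrt\theta)$. Its loss never exceeds $2kK_0+\log(m+1)$, and log loss is 2-Lipschitz in the logits. So its excess log loss is at most $\epsilon/2$ if $C_1$ is large.

Minimizing log loss over this class is a bounded, Lipschitz, convex problem of polynomial dimension. Projected stochastic gradient descent on fresh samples solves it within $\epsilon/2$, with probability $1-\epsilon/2$, in polynomial time. All parameters above are polynomial in $\kappa/\epsilon$, so a large $C$ meets the hypotheses of both lemmas. ∎

### A.4 Proof of Theorem 2

Let $\varphi_y$ be the density of $(Z,S)$ in class $y$. The $y$-th coordinate of $\ell$ is $\log(\varphi_y/\varphi_0)$. The row bounds and direct Gaussian integration give
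$$\int(\varphi_y/\varphi_0)^{3/2}\varphi_0=O(1),\qquad\int(\varphi_y/\varphi_0)^{-1}\varphi_0=O(1).\tag{7}$$

*Assumptions 2 and 3.* A variable with a polynomially bounded moment of fixed positive order is tame, after enlarging $\kappa$ polynomially and choosing an absolute $c$. Thus (3), (7) and Hölder's inequality give Assumption 2(A).

The operator-norm distance between the projectors onto the lines through $v$ and $v'$ is $|v\wedge v'|/(|v||v'|)$. Also $(a_is+b_i)\wedge(a_it+b_i)=(s-t)\,a_i\wedge b_i$. So the first bound in (3) gives 3(a). Gaussians with means and log-variances of bounded size satisfy 3(b), and so do their mixtures. The noise gives 3(d).

For 3(c), (7) and Hölder's inequality give $\mathbb E\,P(Y=y\mid Z)^{-1/6}\le\mathrm{poly}(m)$. Since $\eta_y(X)=\mathbb E[P(Y=y\mid Z)\mid X]$, Jensen's inequality gives the same bound for $\eta_y(X)$.

*Assumption 1.* Put $\mathcal D(x,w)=\frac12|x-f(w)|^2$. For $x$ within $1/(8\kappa^3)$ of the image of $f$, let $\pi=\pi(x)$ minimize $\mathcal D(x,\cdot)$. Since $x-f(\pi)$ is orthogonal to the range of $Df(\pi)$, Taylor's theorem gives, for all $v$,
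$$\frac{|v|^2}{4\kappa^2}\le\mathcal D(x,\pi+v)-\mathcal D(x,\pi)\le\kappa^2|v|^2.\tag{8}$$
So $\pi$ is unique. By the implicit function theorem, its first three derivatives are polynomially bounded, and $D\pi=(\nabla_w^2\mathcal D)^{-1}Df^\top$ has singular values at least $1/\mathrm{poly}(\kappa)$. Let $g$ be the concept coordinates of $\pi$.

Substitute $w=\pi+\sigma u$ in the integral for the density of $X$ in each class. The $y$-th coordinate of $L-\ell\circ g$ becomes $\Xi_y(x,\sigma)-\Xi_0(x,\sigma)$, where $\Xi_y(x,s)=\log\int e^{-\Psi_y}du$ and
$$\Psi_y(x,s,u)=\int_0^1(1-\tau)\,\nabla_w^2\mathcal D(x,\pi+\tau su)[u,u]\,d\tau-\log\frac{\varphi_y(\pi+su)}{\varphi_y(\pi)}.$$

Let $R=C'\kappa/\epsilon$ for a large constant $C'$. Suppose $|\pi|\le R$ and $0\le s\le\sigma\le1/\mathrm{poly}(R)$. By (8),
$$|u|^2/(8\kappa^2)-1\le\Psi_y\le2\kappa^2|u|^2+1.$$
Under the probability density proportional to $e^{-\Psi_y}$, the mean of $\exp(|u|^2/(16\kappa^2))$ is therefore at most $e^2(32\kappa^4)^{d/2}$. So every fixed moment of $|u|$ is polynomially bounded.

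The derivatives of $\Psi_y$ in $(x,s)$ of orders one to three are at most $\mathrm{poly}(R)(1+|u|)^6$. Differentiating under the integral bounds the corresponding derivatives of $\Xi_y$ by $\mathrm{poly}(R)$. Since $\Xi_y(x,0)$ does not depend on $y$, the derivatives of $L-\ell\circ g$ of orders $0,1,2$ are at most $\sigma\,\mathrm{poly}(R)$. Also $\|D^2L\|,\|D^3L\|\le\mathrm{poly}(R)$.

With probability at least $1-e^{-R}$, we have $|(Z,S)|\le R/2$ and $|N|\le R$. Then $|g(X)-Z|\le2\kappa\sigma R$, and the bounds above hold on a ball of radius $1/\mathrm{poly}(R)$ about $X$. So Assumption 1 holds with condition number $\mathrm{poly}(R)$ and $\omega=e^{-R}+\sigma\,\mathrm{poly}(R)$. Theorem 1 now gives part 1.

*Part 2.* The proof of Lemma 1 also works with $p=1$. It estimates $DL(X)$, and hence the projector $P$ of Lemma 2, when the error is $\sigma^2/\mathrm{poly}$. Since $P(a_iZ_i+b_i)=0$,
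$$Z_i=-\langle Pa_i,b_i\rangle/|Pa_i|^2.$$
This formula is stable because $1/|Pa_i|$ is tame.

*Part 3.* Consider a matrix with $m$ rows, at most $m$ columns, and independent entries with densities at most $\kappa_0$. The inner product of one column with a unit normal to the others has conditional density at most $\sqrt m\,\kappa_0$. Also $s_{\min}$ is at least $m^{-1/2}$ times the least distance from a column to the span of the others. Hence
$$P(s_{\min}\le s)\le2m^2\kappa_0s.\tag{9}$$
This applies to $[a_i,b_i,a_j,b_j]$. For fixed $Z=z$, it also applies to $[V,a_i,a_j]$ after columns $i,j$ of $V$ are replaced by $b_i,b_j$. That replacement is a column operation, which changes $s_{\min}$ by a factor of at most $1+|z|$. Integrate (9), average over $z\sim N(0,I)$, and apply Markov's inequality with a union bound over $i,j$. ∎

### A.5 Proof of Theorem 3

*The model.* Put $\beta=\delta^2/8$. Take $r=2$ for (a) and $r=\lceil\beta k/\log k\rceil$ for (b), and let $h=m-k-r$. Let $M\in[0,1]^{r\times k}$ have independent uniform entries. Choose $A,B$ so that, up to known additive constants,
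$$\ell(z)=\Big(\tfrac14z_1^2,\dots,\tfrac14z_k^2;\ \tfrac{1}{2\sqrt k}Mz;\ \tfrac12z_{k-h+1},\dots,\tfrac12z_k\Big).$$
The row bounds hold. The signs of the first $k-h\ge2k-m$ concepts enter only through $Mz$. Call them *hidden*.

Take a pseudorandom function $\mathrm{PRF}$ with a $k$-bit key, from $\{\pm1\}^k$ to a grid of spacing at most $\sigma/k^2$ in $[0,k^3]^k$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $[-\frac12,\frac12]$ and one outside $[-1,1]$. For style $s\in\mathbb R^k$ put
$$\Theta(s)=\mathrm{PRF}(\mathrm{sgn}\,s)\prod_l\chi(k^2s_l),\qquad f(z,s)=\big(z+\Theta(s),\ s,\ \ell(\bar z)\big).$$
Here $\bar z$ is a smooth coordinatewise truncation, equal to $z$ on $[-k,k]^k$.

The derivatives of $f$ and the Lipschitz constant of its inverse are bounded by a fixed power of $k$. Let $\hat\eta$ use the third block of $X$ as its logits. Softmax is $\frac12$-Lipschitz, so for large $k$, Jensen's inequality gives
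$$\mathrm{err}(\hat\eta)\le\mathbb E|\hat\eta(X)-P(Y=\cdot\mid Z)|^2\le m\sigma^2.$$

To check (3), apply (9) to the first two rows of $M$. With probability $1-O(1/k)$, every pair of columns of $M$ has $s_{\min}\ge k^{-3}$. This gives the first bound in (3), since the $a_i$ are orthogonal to each other and to all $b_j$.

For the second bound, let $w=Vx+\alpha a_i+\alpha'a_j$. The first block of $w$ gives $|x_l|\le2|w|/|z_l|$ for $l\ne i,j$. The second block then bounds $x_i,x_j$, and the first bounds $\alpha,\alpha'$. Thus
$$1/s_{\min}[V,a_i,a_j]\le\mathrm{poly}(k)(1+|z|)(1+\max_l1/|z_l|),$$
and the square root of the right side has polynomial mean.

By (7) and Hölder's inequality, an event that has probability $o(1)$ for a test image from class 0 also has probability $o(1)$ for a random class. So assume from now on that the test concept vector is $z\sim N(0,I)$. Write $z_i=\rho_i\varsigma_i$, with $\rho_i=|z_i|$ and independent uniform signs $\varsigma_i$. With probability $1-o(1)$, all $\rho_i$ lie in $[k^{-2},k]$.

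*Part (a).* The whole experiment, including the test of success, can be simulated in polynomial time with oracle access to $\mathrm{PRF}$. We may therefore replace it by a truly random function.

With probability $1-o(1)$, the test style has all $|s_l|\ge k^{-2}$ and a sign pattern absent from the training set. Then $\Theta(s)$ is a fresh uniform grid point. Rounding to the grid has effect $o(1)$ in total variation once pixel noise is added. So does a shift by $z$, since $\|z\|_1/k^3=o(1)$. We may thus delete $z$ from the first block of the test image.

The noise also lets us replace $Mz$ by any approximation with coordinatewise error at most $\sigma/k$, at cost $o(1)$. Suppose such an approximation can be computed from data independent of the hidden signs, together with a *message* that takes at most $\mathcal N$ values. For each fixed message, the algorithm's guess is independent of the hidden signs. Hoeffding's inequality and a union bound over messages bound the probability of success by
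$$\mathcal Ne^{-2\delta^2k}+o(1).\tag{10}$$
For $r=2$, let the message be $Mz$ rounded to multiples of $\sigma/k$. Then $\mathcal N$ is polynomial in $k$, and (10) is $o(1)$.

With unlimited time, minimize empirical Brier risk over the $2^k$ Bayes classifiers indexed by the keys. By Hoeffding's inequality, polynomially many samples give any prescribed inverse-polynomial error. Theorem 2 then recovers the concepts.

*Part (b): hardness.* Make the same replacements. Let $n=\lceil\sqrt k\rceil$, $T=k^5$, and let $q\in[1/\sigma,2/\sigma]$ be prime. Given a matrix $H\in\mathbb Z_q^{r\times k}$, draw the test vector $z$ first. Then draw each $M_{ji}$ uniformly from $[0,1]$, conditionally on
$$\lfloor qT\rho_iM_{ji}\rfloor\equiv H_{ji}\pmod q.$$
Without conditioning, this residue is within $1/(T\rho_i)\le k^{-3}$ of uniform in total variation. So for uniform $H$, the simulated experiment is within $o(1)$ of the real one. The simulation is efficient. By LWE we may therefore take $H=G_1G_2+\Delta$, where $\max|\Delta_{ji}|\le n$ with probability $1-o(1)$. In that case
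$$TMz=w+\frac{G_1G_2\varsigma\bmod q}{q}+e,\qquad w\in\mathbb Z^r,\quad\|w\|_\infty\le k^7+2,\quad\|e\|_\infty\le\frac{k(n+1)}q.$$

The variables $\rho,M,G_1,G_2$ are independent of $\varsigma$. Given them, the message $(w,\ G_2\varsigma\bmod q)$ determines $Mz$ within $\sigma/k$. It takes at most $q^nk^{8r}=\exp(\delta^2k+o(k))$ values. So (10) is again $o(1)$.

*Part (b): the output determines the concepts.* With probability $1-o(1)$, every noise coordinate is at most $k\sigma$ in size. The logits of $\hat\eta(X)$ then give each $\rho_i$ within $2\sqrt{k\sigma}$ and each coordinate of $Mz$ within $2k^{3/2}\sigma$. Search for signs that, with the estimated $\rho$, reproduce the estimate of $Mz$ within $4k^{3/2}\sqrt\sigma$ in every coordinate.

The true signs pass this test. For large $k$, any other $\varsigma'$ that passes satisfies
$$\|M\,\mathrm{diag}(\rho)(\varsigma-\varsigma')\|_\infty\le k^2\sqrt\sigma.$$
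Given $z$, the $r$ coordinates of this vector are independent, with densities at most $k^2/2$. The probability that some wrong $\varsigma'$ passes is therefore at most $2^k(k^4\sqrt\sigma)^r$. This is at most $(2/e)^k$ once $C\ge8+2/\beta$. ∎
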